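\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hel}{\mathsf{H}}
\newcommand{\bj}{\mathbf{j}}

\title{Pointwise Uncertainty for Learnt Representations:\\
Minimax Width and Transfer RL from Single-Policy Source Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
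We determine how precisely a representation learnt from offline data in a low-rank MDP can be certified at individual state-action pairs. Informative error bars that stay valid along entire trajectories can require a sample size linear in the size of the model class. However, if the bars must be valid only until they first abstain, the parametric rate is attainable, with no assumption on coverage or on the geometry of the class. For rank $d$, $A$ actions, horizon $H$, a large feature class $\Phi$, $N$ trajectories and failure probability $\eta$ under every policy, the minimax total squared width is
\[
\Theta\Big(\min\Big\{1,\ \frac{dAH^2\log|\Phi|}{\eta N}\Big\}\Big).
\]

This makes few-shot transfer possible when the source data cover only one good target policy. An online learner competes with every covered policy at the known-feature regret rate of LSVI-UCB, plus a term that vanishes as the source data grow. An offline learner can use target episodes of which an unknown part lies outside the sources' coverage. We also show that the offline result fails if the data collector may choose the initial states.
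\end{abstract}

\section{Introduction}
A representation trained on offline data is accurate in some places and not in others, and an agent that reuses it has to tell these places apart. When features are known, ridge regression supplies an error bar at every state-action pair. Optimistic and pessimistic value iteration are both built on such bars \citep{jin2020,jin2021}. When features are learnt, maximum likelihood controls only an average error. \citet{uehara2022} identify the loss of pointwise error bars as a basic difficulty of low-rank MDPs.

\citet{bose2024} put this difficulty at the centre of offline multi-task transfer. They propose error bars based on counting neighbours in representation space. With $N$ trajectories per source and a density bounded below on the whole representation space, their rate is $N^{-1/(4d)}$. Their transfer bound involves three kinds of coverage: (i) of the optimal target policy by the sources, (ii) of the target dataset by the sources, and (iii) of the optimal target policy by the target dataset. They leave an online target task for future work. Their paper raises the following question.

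\begin{center}
\textit{Which pointwise guarantees can a learnt representation have, at what cost,\\ and how little source coverage do they allow?}
\end{center}

Our results are as follows.
\begin{enumerate}
\item \textbf{The minimax width.} We construct error bars that are valid under every policy, in every admissible target task, until they first abstain (Theorem~\ref{thm:main}). They have width of order $N^{-1/2}$ on covered policies. For a single task, a lower bound matches them up to an absolute constant, jointly in $d$, $A$, $H$, $\log|\Phi|$, $\eta$ and $N$ (Theorem~\ref{thm:lower}).
\item \textbf{Stopping is necessary.} If the bars must remain valid after an abstention, the sample size grows from logarithmic to linear in $|\Phi|$ (Proposition~\ref{prop:memory}).
\item \textbf{Online transfer needs only (i).} Over $n$ target episodes, the regret against any policy covered by the sources is $\widetilde O(\sqrt{d^3H^4n})$ once $N$ is polynomially large (Theorem~\ref{thm:online}). The representation may be arbitrarily wrong elsewhere, and the learner is not told where.
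\item \textbf{The role of (ii).} If target episodes start from the task's initial distribution, it is enough that the covered ones satisfy (iii). The others may follow arbitrary policies (Theorem~\ref{thm:offline}). If the collector may choose initial states, few-shot transfer can fail even though half of the target data are ideal (Theorem~\ref{thm:restart}).
\end{enumerate}
These results are statistical. Our estimator optimizes over a set of plausible models, and we do not claim that it is computationally efficient.

\subsection{Related Work}
\noindent\textbf{Transfer in Low-rank MDPs:} We use the task model of \citet{agarwal2023}, which is also that of \citet{bose2024}. \citet{agarwal2023} obtain target regret free of $\log|\Phi|$, given either generative access to the sources or reachability of every raw state in every source. \citet{cheng2022} and \citet{ishfaq2024} assume that every state is reached and that pointwise model error is at most a constant times average error. These conditions make the representation accurate wherever the target learner can go. Ours allow it to fail on most reachable pairs.

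\noindent\textbf{Uncertainty in Learnt Models:} Worst-case disagreement among plausible models is a valid error bar. It is small under conditions such as bounded eluder dimension \citep{russo2013}, which low rank does not imply. The bonuses of \citet{uehara2022} and the sharper radii of \citet{huang2026} bound the expected error at the \emph{next} step, and rely on data in which every action is explored. \citet{huang2026} also keep track of the first uncertainty mark in an episode. Halting at the first unknown pair appears in \citet{kidambi2020}, who assume a detector of such pairs. Clipped occupancies and spanner-based coverage of low-rank MDPs appear in \citet{huang2023}, and our coupling is related to these.

\noindent\textbf{Learning with Abstention:} Never erring without abstaining is known to be expensive \citep{li2011}. \citet{goldwasser2020} avoid this cost in classification by using unlabelled test data and a few disagreeing hypotheses. Their trade-off between error and rejection is the precursor of our factor $1/\eta$. \citet{kalai2021} optimize abstention against the version space, and \citet{goel2026} extend the approach to stopping rules for imitation learning. Our error bars are computed without test data, and must hold for all policies in a task that has not yet been seen.

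\section{Preliminaries}
Let $\cS$ and $\mathcal A$ be finite, with $|\mathcal A|=A$. No bound depends on $|\cS|$. Write $x=(s,a)\in\cX=\cS\times\mathcal A$. An episode is a sequence $x_1,\dots,x_H,s_{H+1}$. The target task has a known initial law $d_1$, known rewards $r_h:\cX\to[0,1]$ and unknown kernels $P_h$. Policies may be randomized and history dependent. We write $\E_\pi$ for expectation in the target task, $V^\pi=\E_\pi\sum_h r_h(x_h)$, and $P_hV(x)=\sum_{s'}P_h(s'|x)V(s')$.

We use $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$ and $\hel^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. For distributions, $\|p-q\|_{TV}\le\hel(p,q)\le\sqrt2$. By convention $0/0=0$.

\begin{assumption}[Common Representation]\label{ass:rep}
Source $i\in[K]$ has kernels $P_{i,h}(s'|x)=\phi^*_h(x)^\top\mu^*_{i,h}(s')$, where $\phi_h^*\in\Phi$ and $\mu^*_{i,h}\in\Upsilon$ for known finite classes of $\mathbb R^d$-valued maps. Also $\|\phi_h^*(x)\|_2\le1$, and $\|\sum_{s'}g(s')\mu^*_{i,h}(s')\|_2\le\sqrt d$ for all $g:\cS\to[0,1]$.
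\end{assumption}

\begin{assumption}[Pointwise Linear Span]\label{ass:span}
$P_h(s'|x)=\sum_i\alpha_{i,h}(s')P_{i,h}(s'|x)$ for unknown coefficients with $|\alpha_{i,h}(s')|\le\alpha_{\max}$, where $\alpha_{\max}$ is known.
\end{assumption}
Put $\kappa=K\alpha_{\max}$, which is at least $1$. In the \emph{single-task} case the target is the only source, and $K=\kappa=1$.

\begin{assumption}[Compliance]\label{ass:source}
The learner has $N$ episodes from each source. For each $h$, the step-$h$ transitions can be listed in a fixed order with the following property. Given the earlier entries and the current pair $x$ from source $i$, the next state has law $P_{i,h}(\cdot|x)$.
\end{assumption}

These three assumptions are in force throughout. Let $\cM$ be the set of $M=(\phi,\mu_1,\dots,\mu_K)\in\Phi\times\Upsilon^K$ for which every $P_i^M(s'|x)=\phi(x)^\top\mu_i(s')$ is a transition kernel. Let $M_h^*$ be the true element, and put
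\[
\hel_i^2(M,M';x)=\hel^2\big(P_i^M(\cdot|x),P_i^{M'}(\cdot|x)\big).
\]
Let $\rho_{i,h}$ be the empirical law of the step-$h$ pairs of source $i$. If the source episodes are independent, and identically distributed within each source, the population laws may be used instead.

\begin{definition}[Source Coverage]
$C(\pi)$ is the least $C\in[0,\infty]$ such that, for all $h$ and $M,M'\in\cM$,
\[
\sum_i\E_\pi\hel_i^2(M,M';x_h)\le C\sum_i\E_{x\sim\rho_{i,h}}\hel_i^2(M,M';x).
\]
\end{definition}
In particular $C(\pi)\le\max_{i,h,x}\PP_\pi(x_h=x)/\rho_{i,h}(x)$, the usual single-policy concentrability coefficient.

\begin{definition}[Validity until Abstention]\label{def:valid}
Consider possibly signed kernels $\widetilde P_h$ and functions $\Gamma_h:\cX\to[0,1]$, where the value $1$ means abstention. A trajectory is \emph{misleading} if, for some $h$,
\[
\Gamma_t(x_t)<1\ \text{ for all }t\le h
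\qquad\text{and}\qquad
\|\widetilde P_h(\cdot|x_h)-P_h(\cdot|x_h)\|_{TV}>\Gamma_h(x_h).
\]
We call $(\widetilde P,\Gamma)$ \emph{$\eta$-valid} if every policy produces a misleading trajectory with probability at most $\eta$.
\end{definition}
The policy may know the true model and the output of the learner, and may search for their discrepancies.

\section{Representation Learning}
\subsection{The Joint Estimate and its Plausible Alternatives}
Fix $\delta\in(0,1/2]$ and put
\[
\iota=\log\frac{2H|\Phi||\Upsilon|^K}{\delta},\qquad \zeta=\frac{12H\iota}{KN}.
\]
Let $\ell_h(M)$ be the log-likelihood of all step-$h$ source transitions. Let $\widehat M_h$ maximize it over $\cM$, and denote its features and kernels by $\widehat\phi_h$ and $\widehat P_{i,h}$. Define the version space and the disagreement functions
\[
\cV_h=\{M\in\cM:\ell_h(M)\ge\ell_h(\widehat M_h)-2\iota\},\qquad
D_h^M(x)=\frac1K\sum_i\hel_i^2(M,\widehat M_h;x).
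\]

\begin{lemma}\label{lem:mle}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for every $h$, we have $M_h^*\in\cV_h$ and $\sum_i\E_{\rho_{i,h}}\hel_i^2(M,\widehat M_h;x)\le12\iota/N$ for all $M\in\cV_h$.
\end{lemma}

As in \citet{agarwal2023} and \citet{bose2024}, we compare the target with
\[
\widetilde P_h(s'|x)=\sum_i\alpha_{i,h}(s')\widehat P_{i,h}(s'|x).
\]
This kernel is linear in $\widehat\phi_h$. For a single task it is the fitted kernel. Write $D_h^*=D_h^{M_h^*}$ and $\Delta_h=\kappa\sqrt{D_h^*}$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:tv}
\|\widetilde P_h(\cdot|x)-P_h(\cdot|x)\|_{TV}\le\frac{\kappa}{K}\sum_i\|\widehat P_{i,h}(\cdot|x)-P_{i,h}(\cdot|x)\|_{TV}\le\Delta_h(x).
\end{equation}
Thus $\Delta_h(x)$ bounds the representation error at $x$. We seek an observable substitute for it.

\subsection{Pointwise Standard Errors}
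The maximum of $D_h^M(x)$ over $\cV_h$ can be large everywhere, because each $x$ may have its own dissenting model. Any \emph{average} over $\cV_h$ is small on covered policies, but it may put almost no weight on the truth. Algorithm~\ref{alg:sigma} chooses an average that dominates every model in a mean-ratio sense. Its weights form a log-optimal portfolio \citep{bell1980}. A similar change of density underlies the factorization theorem of \citet{maurey1974}.

\begin{algorithm}[h]
\caption{Log-Optimal Disagreement}\label{alg:sigma}
\begin{algorithmic}[1]
\STATE Set $m_1=d_1$ and $m_{h+1}(s')=\max_x\frac1K\sum_i\widehat P_{i,h}(s'|x)$ for $h\in[H]$.
\FOR{$h\in[H]$}
\STATE Set $\cX_h=\{(s,a):m_h(s)>0,\ \max_{M\in\cV_h}D_h^M(s,a)>0\}$.
\STATE Choose a distribution $w_h$ on $\cV_h$ maximizing
$\displaystyle\sum_{(s,a)\in\cX_h}m_h(s)\log\sum_Mw_h(M)D_h^M(s,a)$.
\STATE Output $\sigma_h^2(x)=\sum_Mw_h(M)D_h^M(x)$ for all $x\in\cX$.
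\ENDFOR
\end{algorithmic}
\end{algorithm}

For a trajectory, define
\[
\bar\sigma_h=\max_{t\le h}\sigma_t(x_t),\qquad Z=\max_{h\le H}\frac{\Delta_h(x_h)^2}{\bar\sigma_h^2}.
\]

\begin{theorem}[Pointwise Uncertainty]\label{thm:main}
Let $B=10\kappa^4dAH$. On $\mathcal E$, the following hold simultaneously for all targets satisfying Assumption~\ref{ass:span} and all policies $\pi$.
\begin{enumerate}
\item[(a)] $\E_\pi Z\le B$.
\item[(b)] For every $\eta\in(0,1)$, the pair $(\widetilde P,\Gamma)$ with $\Gamma_h=\min\{1,\sqrt{B/\eta}\,\sigma_h\}$ is $\eta$-valid.
\item[(c)] $\E_\pi\sum_h\sigma_h^2(x_h)\le C(\pi)\zeta$ and $\E_\pi\sum_h\Delta_h^2(x_h)\le\kappa^2C(\pi)\zeta$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof Sketch:} Optimality of $w_h$ bounds the integral of $D_h^*/\sigma_h^2$ against $m_h$, and low rank bounds the mass of $m_h$ by $d$. The true next-state law need not be dominated by $m_{h+1}$. However, the mass of its undominated part is at most $2\kappa D_h^*$, and this is the quantity just controlled. So a trajectory rarely leaves the dominated part without first passing through a pair with large $\sigma$.

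\medskip
Parts (a) and (b) involve no coverage at all. Now consider a single task with $N$ independent episodes of a behaviour policy $\pi_b$. Since $C(\pi_b)\le1$, part (c) bounds the \emph{total squared width}:
\begin{equation}\label{eq:width}
W:=\E_{\pi_b}\sum_h\Gamma_h(x_h)^2\le\frac{120\,dAH^2\,\iota}{\eta N}.
\end{equation}
The quantity $W$ also bounds the probability that an episode of $\pi_b$ contains an abstention. Abstaining at the first step is always valid and achieves $W=1$.

The construction extends beyond low rank.

\begin{proposition}\label{prop:general}
Consider a single task and any finite class $\cM$ containing its kernels. In Algorithm~\ref{alg:sigma}, replace $m_h(s)$ by $m_h(x)$, the largest probability with which a policy visits $x$ at step $h$ of the fitted MDP. Then Theorem~\ref{thm:main} holds with $B=14H^2\max_h\sum_xm_h(x)$ and $\iota=\log(2H|\cM|/\delta)$.
\end{proposition}
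Here $\max_h\sum_xm_h(x)$ is the coverability coefficient \citep{xie2023} of the fitted MDP, which the learner knows.

\subsection{Limits of Pointwise Uncertainty}
Every factor in \eqref{eq:width} is necessary. This includes $1/\eta$, in contrast with the logarithmic dependence familiar from linear models.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $d,A\ge2$, $H\ge2\log_2d$, $0<\eta\le1/128$ and $N\ge1$. Let $R\ge\max\{dA,256H^4/\eta^2\}$ be an integer. There are single-task classes with $|\Upsilon|=1$ and $R\le|\Phi|\le R^2$, and a behaviour policy $\pi_b$, with the following property.

Suppose a procedure maps $N$ independent episodes of $\pi_b$ to a pair $(\widetilde P,\Gamma)$. Suppose that, for every model and every fixed policy, a fresh trajectory is misleading with probability at most $\eta$, over both the data and the trajectory. Then under some model, with probability at least $1/2$,
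\[
W\ge c\min\Big\{1,\ \frac{dAH^2\log|\Phi|}{\eta N}\Big\},
\]
where $c>0$ is an absolute constant.
\end{theorem}

Theorem~\ref{thm:main}, applied at level $\eta/2$ with $\delta=\eta/2$, gives such a procedure. Whenever $|\Phi|\ge\max\{|\Upsilon|,H/\eta\}$ it has $\iota=O(\log|\Phi|)$. The two bounds therefore match. The next result shows that validity cannot be extended past an abstention.

\begin{proposition}[Stopping is Necessary]\label{prop:memory}
For every $R$ there are single-task classes with $d=A=H=2$ and $|\Phi|,|\Upsilon|\le2R+2$, and a policy $\pi_b$, such that the following holds for $N\le R/16$. Suppose a procedure ensures $\PP(\|\widetilde P_2(\cdot|x_2)-P_2(\cdot|x_2)\|_{TV}>\Gamma_2(x_2))\le1/4$ for every model and fixed policy. Then $\E W\ge3/32$ under some model.
\end{proposition}

\begin{remark}[Neighbourhood Counts]
Theorem~1 in the February 2024 version of \citet{bose2024} asserts a bound at every pair. It fails when read with one approximating kernel for all pairs, as its proof and later use require. Take $K=1$ and $d=2$, and let the two coordinates of the known $\mu$ be distinct point masses. Split the data equally between pairs $x'$ and $x''$. Let $\Phi=\{\phi^1,\phi^2\}$, where $\phi^j(x')=e_1$, $\phi^j(x'')=e_2$, and $\phi^j(x)=e_j$ at a third pair $x$.

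Their effective occupancy density at $x$ is $1/2$, so the asserted error is $O(N^{-1/2})$. But the two models give identical data, and their kernels at $x$ are at distance $1$. The cause is that $x$ has different neighbours under different features. We do not use their theorem.
\end{remark}

\section{Representation Transfer to the Target Task}
\begin{assumption}[Target Episodes]\label{ass:target}
Given the source data and all earlier episodes, each of the $n$ target episodes starts from $d_1$ and follows the kernels $P_h$ under some policy. That policy is arbitrary.
\end{assumption}

We first normalize the learnt features. For $g=(g_1,\dots,g_K)$ with $g_i:\cS\to[-1,1]$, let $\widehat f_g=\frac1K\sum_i\widehat P_{i,h}g_i$. These functions form a compact subset of the span of the coordinates of $\widehat\phi_h$. By Lemma~\ref{lem:spanner} there are $g^1,\dots,g^d$, padded with zeros if necessary, such that each $\widehat f_g$ is a combination of the $\widehat f_{g^j}$ with coefficients in $[-1,1]$. Set
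\[
\psi_h(x)=d^{-1/2}\big(\widehat f_{g^1}(x),\dots,\widehat f_{g^d}(x)\big).
\]
This is a linear image of $\widehat\phi_h$ that depends only on the source data. For a sufficiently large absolute constant $c_1\ge1$, put
\[
L=\log\frac{2\kappa ndH}{\delta},\qquad\beta=c_1dH\sqrt L,\qquad\gamma=\frac{nB}{\delta},\qquad B_1=\frac{11\beta^2dH^2LB}{\delta}.
\]

\begin{algorithm}[h]
\caption{Value Iteration with Trajectory Weights}\label{alg:vi}
\begin{algorithmic}[1]
\STATE \textbf{Input:} target episodes indexed by $\tau$, sign $\xi\in\{-1,+1\}$, penalty $\lambda>0$. Set $V_{H+1}=0$.
\FOR{$h=H,\dots,1$}
\STATE Set $\omega_h^\tau=1/\max\{1,\gamma(\bar\sigma_h^\tau)^2\}$ and $\psi_h^\tau=\psi_h(x_h^\tau)$.
\STATE Set $\Lambda_h=\kappa^{-2}I+\sum_\tau\omega_h^\tau\psi_h^\tau(\psi_h^\tau)^\top$ and $\theta_h=\Lambda_h^{-1}\sum_\tau\omega_h^\tau\psi_h^\tau V_{h+1}(s_{h+1}^\tau)$.
\STATE Set $b_h(x)=\beta\|\psi_h(x)\|_{\Lambda_h^{-1}}$.
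\STATE Let $Q_h$ be $r_h+\psi_h^\top\theta_h+\xi b_h-\lambda\sigma_h^2$, clipped to $[0,H-h+1]$. Set $V_h(s)=\max_aQ_h(s,a)$.
\ENDFOR
\STATE \textbf{Return} the greedy policy.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:vi} modifies the value iteration of \citet{jin2020,jin2021}. Penalizing representation error is the idea of \citet{bose2024}, and down-weighting unreliable samples is familiar from corruption-robust bandits \citep{he2022}. Here the weight of a transition depends on the \emph{whole trajectory leading to it}, as Theorem~\ref{thm:main}(a) requires.

The source data contribute the error
\[
\varepsilon(\pi)=2\lambda C(\pi)\zeta+B_1/\lambda.
\]
For any $C_0>0$, the choice $\lambda=\sqrt{B_1/(C_0\zeta)}$ gives
\begin{equation}\label{eq:eps}
\varepsilon(\pi)=O\Big(\kappa^2d^2H^3L\sqrt{\frac{AC_0\iota}{\delta KN}}\Big)\qquad\text{whenever }C(\pi)\le C_0.
\end{equation}
If no bound on the coverage is known, $C_0=1$ gives $\varepsilon(\pi)=(2C(\pi)+1)\sqrt{B_1\zeta}$ for every $\pi$.

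\subsection{Online Target Task}
\begin{theorem}\label{thm:online}
In episode $k=1,\dots,n$, play the policy $\pi_k$ returned by Algorithm~\ref{alg:vi} with $\xi=+1$ on the earlier episodes. With probability at least $1-4\delta$, for all policies $\pi$,
\[
\sum_{k=1}^n(V^\pi-V^{\pi_k})\le O\big(L\sqrt{d^3H^4n}+dH^3L\big)+n\,\varepsilon(\pi).
\]
\end{theorem}
The first term is the regret rate of LSVI-UCB with the true features \citep{jin2020}. It does not involve $\Phi$, $\Upsilon$ or $A$. By \eqref{eq:eps}, the second term is of no larger order once $KN\ge\kappa^4dAH^2C_0\iota\,n/\delta$. In particular, it suffices that the sources cover one optimal policy.

\subsection{Offline Target Task}
\begin{theorem}\label{thm:offline}
Under Assumption~\ref{ass:target}, let $\widehat\pi$ be the output of Algorithm~\ref{alg:vi} with $\xi=-1$. Put
$\Sigma_h=(4d\kappa^2)^{-1}I+\sum_\tau\omega_h^\tau\phi_h^*(x_h^\tau)\phi_h^*(x_h^\tau)^\top$.
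With probability at least $1-3\delta$, for all policies $\pi$,
\[
V^\pi-V^{\widehat\pi}\le8\beta\sum_h\E_\pi\|\phi_h^*(x_h)\|_{\Sigma_h^{-1}}+\varepsilon(\pi).
\]
\end{theorem}
The first term has the form of the bound of \citet{jin2021} for the \emph{true} features. Uncovered episodes only add positive semidefinite terms to $\Sigma_h$.

\begin{corollary}\label{cor:mixed}
Suppose that $n_0$ of the episodes, at fixed positions unknown to the learner, follow a fixed policy $\pi_0$ with $\E_{\pi_0}\phi_h^*(x_h)\phi_h^*(x_h)^\top\succeq(c_0/d)I$ for all $h$. Suppose that $n_0\ge16dL/c_0$, and that $N$ is large enough for $\gamma C(\pi_0)\zeta\le c_0/(2d)$. Then, whatever policies generate the other episodes, with probability at least $1-4\delta$,
\[
V^\pi-V^{\widehat\pi}\le O\big(\sqrt{d^3H^4L/(c_0n_0)}\big)+\varepsilon(\pi)\qquad\text{for all }\pi.
\]
\end{corollary}

Compliance alone would also let the collector choose the initial states of the target episodes. This freedom destroys the guarantee.

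\begin{theorem}\label{thm:restart}
For all $N,n$ and $R\ge16(16N)^n$, there is a family of instances with $d=A=H=K=2$, $\alpha_{\max}=1$, $|\Phi|=R$ and $|\Upsilon|=2$ such that:
\begin{enumerate}
\item[(a)] $C(\pi)\le4$ for every policy;
\item[(b)] the target episodes are independent and compliant, and use uniform actions;
\item[(c)] with probability $1/2$ an episode starts from $d_1$, in which case $\E\,\phi_h^*(x_h)\phi_h^*(x_h)^\top=I/2$ for each $h$;
\item[(d)] every algorithm has expected suboptimality at least $3/16$ on some instance.
\end{enumerate}
\end{theorem}
Without Assumption~\ref{ass:target}, therefore, $\Omega(\log|\Phi|/\log(16N))$ target episodes can be necessary.

\section{Conclusion}
A learnt representation has pointwise error bars at the parametric rate, provided that they are trusted only until the first abstention. We determined their minimax width for a single task and showed that the restriction is necessary. With these bars, few-shot transfer requires the sources to cover only the comparator policy and, in the offline case, an informative part of the target data.

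\medskip
\noindent\textbf{Future Work.} We have not shown that the polynomial factors in \eqref{eq:eps}, including the dependence on $\kappa$ and $1/\delta$, are optimal. An oracle-efficient version of Algorithm~\ref{alg:sigma} and a treatment of misspecified classes are also outside this paper.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi2011} Y.~Abbasi-Yadkori, D.~P\'al, C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem[Agarwal et al.(2020)]{agarwal2020} A.~Agarwal, S.~Kakade, A.~Krishnamurthy, W.~Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
\bibitem[Agarwal et al.(2023)]{agarwal2023} A.~Agarwal, Y.~Song, W.~Sun, K.~Wang, M.~Wang, X.~Zhang. Provable benefits of representational transfer in reinforcement learning. COLT, 2023.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008} B.~Awerbuch, R.~Kleinberg. Online linear optimization and adaptive routing. J.\ Comput.\ Syst.\ Sci., 2008.
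\bibitem[Bell and Cover(1980)]{bell1980} R.~Bell, T.~Cover. Competitive optimality of logarithmic investment. Math.\ Oper.\ Res., 1980.
\bibitem[Bose et al.(2024)]{bose2024} A.~Bose, S.~S.~Du, M.~Fazel. Offline multi-task transfer RL with representational penalization. arXiv:2402.12570, 2024.
\bibitem[Cheng et al.(2022)]{cheng2022} Y.~Cheng, S.~Feng, J.~Yang, H.~Zhang, Y.~Liang. Provable benefit of multitask representation learning in reinforcement learning. NeurIPS, 2022.
\bibitem[Goel et al.(2026)]{goel2026} S.~Goel, J.~Pei, J.~Wang. Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183, 2026.
\bibitem[Goldwasser et al.(2020)]{goldwasser2020} S.~Goldwasser, A.~T.~Kalai, Y.~T.~Kalai, O.~Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.
\bibitem[He et al.(2022)]{he2022} J.~He, D.~Zhou, T.~Zhang, Q.~Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
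\bibitem[Huang et al.(2023)]{huang2023} A.~Huang, J.~Chen, N.~Jiang. Reinforcement learning in low-rank MDPs with density features. ICML, 2023.
\bibitem[Huang and Cheng(2026)]{huang2026} R.~Huang, J.~Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.
\bibitem[Ishfaq et al.(2024)]{ishfaq2024} H.~Ishfaq, T.~Nguyen-Tang, S.~Feng, R.~Arora, M.~Wang, M.~Yin, D.~Precup. Offline multitask representation learning for reinforcement learning. NeurIPS, 2024.
\bibitem[Jin et al.(2020)]{jin2020} C.~Jin, Z.~Yang, Z.~Wang, M.~I.~Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
\bibitem[Jin et al.(2021)]{jin2021} Y.~Jin, Z.~Yang, Z.~Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
\bibitem[Kalai and Kanade(2021)]{kalai2021} A.~T.~Kalai, V.~Kanade. Towards optimally abstaining from prediction with OOD test examples. NeurIPS, 2021.
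\bibitem[Kidambi et al.(2020)]{kidambi2020} R.~Kidambi, A.~Rajeswaran, P.~Netrapalli, T.~Joachims. MOReL: Model-based offline reinforcement learning. NeurIPS, 2020.
\bibitem[Li et al.(2011)]{li2011} L.~Li, M.~Littman, T.~Walsh, A.~Strehl. Knows what it knows: A framework for self-aware learning. Machine Learning, 2011.
\bibitem[Maurey(1974)]{maurey1974} B.~Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. Ast\'erisque 11, 1974.
\bibitem[Russo and Van Roy(2013)]{russo2013} D.~Russo, B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
\bibitem[Tropp(2012)]{tropp2012} J.~Tropp. User-friendly tail bounds for sums of random matrices. Found.\ Comput.\ Math., 2012.
\bibitem[Uehara et al.(2022)]{uehara2022} M.~Uehara, X.~Zhang, W.~Sun. Representation learning for online and offline RL in low-rank MDPs. ICLR, 2022.
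\bibitem[Xie et al.(2023)]{xie2023} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, S.~Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:mle}}
The argument is standard; see for example \citet{agarwal2020}. Put $G_h(M,M')=N\sum_i\E_{\rho_{i,h}}\hel_i^2(M,M';x)$. For a transition from $x$ in source $i$,
\[
\E\sqrt{P_i^M(s'|x)/P_{i,h}(s'|x)}=1-\tfrac12\hel_i^2(M,M_h^*;x).
\]
Since $1-u\le e^{-u}$, it follows that
\[
\E\exp\Big(\tfrac12\big[\ell_h(M)-\ell_h(M_h^*)+G_h(M,M_h^*)\big]\Big)\le1.
\]
For empirical $\rho$ this uses successive conditioning, and for population $\rho$ it uses independence. Apply Markov's inequality and a union bound over $h$, $M$ and the two choices of $\rho$. With probability at least $1-\delta$,
\[
G_h(M,M_h^*)\le2\iota+\ell_h(M_h^*)-\ell_h(M)\qquad\text{for all }h,M.
\]
Taking $M=\widehat M_h$ shows that $M_h^*\in\cV_h$ and $G_h(\widehat M_h,M_h^*)\le2\iota$. For $M\in\cV_h$ we get $G_h(M,M_h^*)\le4\iota$. Hence $G_h(M,\widehat M_h)\le2(4\iota+2\iota)=12\iota$.\qed

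\section{Proof of Theorem~\ref{thm:main}}
\begin{lemma}[\citealp{awerbuch2008}]\label{lem:spanner}
A compact subset of a real vector space of dimension at most $d$ contains at most $d$ elements of which all its elements are linear combinations with coefficients in $[-1,1]$.
\end{lemma}
\begin{proof}
Choose a basis of the span from the set so as to maximize the absolute determinant, and apply Cramer's rule.
\end{proof}

\begin{lemma}\label{lem:portfolio}
We have $\sigma_h>0$ on $\cX_h$, and for every $M\in\cV_h$,
\[
\sum_{(s,a)\in\cX_h}m_h(s)\frac{D_h^M(s,a)}{\sigma_h^2(s,a)}\le\sum_{(s,a)\in\cX_h}m_h(s)\le dA.
\]
\end{lemma}
\begin{proof}
The objective in Algorithm~\ref{alg:sigma} is upper semicontinuous on the simplex and finite at the uniform distribution. So it has a maximizer with finite value, which gives $\sigma_h>0$ on $\cX_h$. Its derivative at $w_h$ towards the point mass at $M$ is $\sum_{\cX_h}m_h(D_h^M-\sigma_h^2)/\sigma_h^2$. This is nonpositive, which is the first inequality.

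The mass of $m_1$ is $1$. The distributions $\bar P(\cdot|x)=\frac1K\sum_i\widehat P_{i,h}(\cdot|x)$ span a space of dimension at most $d$. By Lemma~\ref{lem:spanner}, the sum of at most $d$ of them dominates each of them pointwise. Hence $m_{h+1}$ has mass at most $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix source data in $\mathcal E$, a target and a policy. After transition $h$, use fresh randomness to declare an \emph{escape} with probability
\[
\Big(1-\frac{2\kappa\,m_{h+1}(s_{h+1})}{P_h(s_{h+1}|x_h)}\Big)_+ .
\]
This is a device for the analysis and does not affect the trajectory. Let $I_h$ indicate that none of the transitions $1,\dots,h-1$ is an escape. By construction, and because $m_1=d_1$,
\[
\PP(I_h=1,\ x_h=(s,a))\le2\kappa\,m_h(s).
\]
So on $\{I_h=1\}$, almost surely either $x_h\in\cX_h$ or $D_h^*(x_h)=0$. As $M_h^*\in\cV_h$, Lemma~\ref{lem:portfolio} gives
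\begin{equation}\label{eq:dominated}
\E\big[I_hD_h^*(x_h)/\sigma_h^2(x_h)\big]\le2\kappa dA.
\end{equation}

The inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ and Assumption~\ref{ass:span} imply
\[
P_h(s'|x)\le\frac\kappa K\sum_iP_{i,h}(s'|x)\le2\kappa\,m_{h+1}(s')+\frac{2\kappa}K\sum_i\Big(\sqrt{P_{i,h}(s'|x)}-\sqrt{\widehat P_{i,h}(s'|x)}\Big)^2.
\]
Given the history up to $x_h$, the probability of an escape at step $h$ is therefore
\begin{equation}\label{eq:escape}
\sum_{s'}\big(P_h(s'|x_h)-2\kappa\,m_{h+1}(s')\big)_+\le2\kappa D_h^*(x_h).
\end{equation}
Define
\[
Z'=\sum_{h=1}^H\frac{I_h\Delta_h^2(x_h)+2\kappa^2(I_h-I_{h+1})}{\sigma_h^2(x_h)}.
\]
Almost surely, each numerator vanishes whenever its denominator does. By \eqref{eq:dominated} and \eqref{eq:escape},
\[
\E Z'\le(\kappa^2+4\kappa^3)\cdot2\kappa dAH\le B.
\]

For each $h$ there are two cases.
\begin{itemize}
\item If $I_h=1$, then $\Delta_h^2(x_h)\le Z'\sigma_h^2(x_h)$.
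\item If $I_h=0$, the first escape occurred at some $t<h$, and $\Delta_h^2(x_h)\le2\kappa^2\le Z'\sigma_t^2(x_t)$.
\end{itemize}
Thus $Z\le Z'$, which proves (a).

Suppose the trajectory is misleading at step $h$. In the first case, \eqref{eq:tv} gives $\Delta_h^2(x_h)>(B/\eta)\sigma_h^2(x_h)$. In the second, $\Gamma_t(x_t)<1$ gives $2\kappa^2>(B/\eta)\sigma_t^2(x_t)$. Either way $Z'>B/\eta$, and Markov's inequality proves (b).

Finally, Lemma~\ref{lem:mle} and the definition of $C(\pi)$ give $\E_\pi D_h^M(x_h)\le C(\pi)\zeta/H$ for every $M\in\cV_h$. Averaging over $M\sim w_h$ gives the first half of (c), and taking $M=M_h^*$ gives the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Declare an escape with probability $(1-(1+1/H)\widehat P_h/P_h)_+$, evaluated at the observed transition. Since $p\le(1+1/H)q+(1+H)(\sqrt p-\sqrt q)^2$, the right side of \eqref{eq:escape} becomes $(H+1)D_h^*(x_h)$.

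The probability of following any given history without an escape is at most $(1+1/H)^H\le e$ times the probability of that history in the fitted MDP. Hence $\PP(I_h=1,x_h=x)\le e\,m_h(x)$. The first inequality of Lemma~\ref{lem:portfolio} did not use low rank, so the right side of \eqref{eq:dominated} becomes $e\sum_xm_h(x)$. Thus $\E Z'\le e(2H+3)H\max_h\sum_xm_h(x)\le B$. The rest of the proof is unchanged.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:memory}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Construction.} Let $k\ge0$ be the largest integer with $2^{k+1}\le d$, and let $A'=2\lfloor A/2\rfloor$. Number the actions from $0$. A \emph{cell} is a pair $(z,a)\in\mathbb Z_{2^k}\times\{0,\dots,A'-1\}$. There are $n_c=2^kA'\ge dA/8$ cells. Put
\[
p=\frac{64\eta}{H},\qquad\epsilon^2=\min\Big\{1,\frac{n_c\log R}{4Np}\Big\},
\]
so that $pH\le1/2$. Let $\nu$ be the law on $\{0,\pm1\}^R$ with independent coordinates, each equal to $+1$ or $-1$ with probability $p/2$ apiece.

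A state is $(z,u,y)\in\mathbb Z_{2^k}\times\{0,\pm1\}^R\times\{\pm1\}$. Initially $z=0$, $u\sim\nu$ and $y$ is uniform. A function $f:\cX\to[-1,1]$ defines a kernel as follows: $z'=2z+(a\bmod2)$ in $\mathbb Z_{2^k}$, $u'\sim\nu$, and independently $y'$ has mean $f(x)$. This kernel satisfies Assumption~\ref{ass:rep} with
\[
\phi_f(x)=\sum_{y'=\pm1}\frac{1+y'f(x)}2\,e_{(z',y')},\qquad\mu(z',u',y')=\nu(u')\,e_{(z',y')}.
\]
Let $\Phi$ consist of the $\phi_f$ for $f=0$ and for
\[
f_{\chi,j}(x)=\epsilon\,\one\{(z,a)=\chi\}\,u(j),\qquad\chi\text{ a cell},\ j\in[R].
\]
Then $R\le|\Phi|=1+n_cR\le R^2$.

Let $\pi_b$ be uniform on the first $A'$ actions. Under $\pi_b$, the cell at step $h$ is uniform for every $h\in\cH=\{k+1,\dots,H\}$, and $|\cH|\ge H/2$. The \emph{null model} has $f=0$ at every step. We denote its law by $\PP_0$.

\medskip\noindent\textbf{Alternatives.} Fix a test policy that plays a deterministic sequence from the first $A'$ actions. It visits deterministic cells $\chi_h$. For $\bj\in[R]^{\cH}$, let model $\bj$ use $f_{\chi_h,j_h}$ at steps $h\in\cH$ and $f=0$ at the other steps. The likelihood ratio of the data with respect to the null is
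\[
\cL_{\bj}=\prod_{\tau\le N}\prod_{h\in\cH}\big(1+y_{h+1}^\tau f_{\chi_h,j_h}(x_h^\tau)\big).
\]
Let $\mathcal J=\{h:j_h=j_h'\}$. Under the null, the actions and all the variables $u$ and $y$ are independent. Therefore
\begin{equation}\label{eq:second}
\E_0\cL_{\bj}\cL_{\bj'}=\Big(\E_{\pi_b}\prod_{h\in\mathcal J}\big(1+\epsilon^2p\,\one\{(z_h,a_h)=\chi_h\}\big)\Big)^N
\le\exp\Big(\frac{2N\epsilon^2p|\mathcal J|}{n_c}\Big)\le R^{|\mathcal J|/2}.
\end{equation}
Here we used $\prod(1+v_h)\le1+2\sum v_h$ for nonnegative $v_h$ with sum at most $1$.

For the test trajectory, $h\in\cH$ and $v=\pm1$, define
\[
F_{h,v}(\bj)=\{u_t(j_t)=0\text{ for all }t\in\cH\text{ with }t<h,\text{ and }u_h(j_h)=v\}.
\]
For fixed $\bj$ these events are disjoint. Their null probabilities are $q_h=(1-p)^{h-k-1}p/2\ge p/4$. On $F_{h,v}(\bj)$, model $\bj$ has $f=0$ at $x_1,\dots,x_{h-1}$ and $f=v\epsilon$ at $x_h$. In particular, on this event the prefix $(x_1,\dots,x_h)$ has likelihood ratio $1$.

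Let $E_{h,v}$ be the event that $\Gamma_t(x_t)<1$ for all $t\le h$, and that $\widetilde P_h(\cdot|x_h)$ is at distance more than $\Gamma_h(x_h)$ from the next-state law with $f=v\epsilon$. This event does not depend on $\bj$. Under model $\bj$, the trajectory is misleading on $E_{h,v}\cap F_{h,v}(\bj)$. Averaging over uniform $\bj$ gives
\begin{equation}\label{eq:average}
\eta\ge\frac p4\sum_{h\in\cH}\sum_{v=\pm1}\E_0\big[X_{h,v}\one_{E_{h,v}}\big],\qquad
X_{h,v}=\frac1{q_h}\E_{\bj}\big[\cL_{\bj}\one_{F_{h,v}(\bj)}\big].
\end{equation}

\noindent\textbf{Change of measure.} The data and the test trajectory are independent, so $\E_0X_{h,v}=1$. Independence of the coordinates of $u$ gives
\[
\PP_0\big(F_{h,v}(\bj)\cap F_{h,v}(\bj')\big)\le q_h^2(2/p)^{|\mathcal J|}.
\]
For independent uniform $\bj,\bj'$, each $h\in\cH$ belongs to $\mathcal J$ independently with probability $1/R$. With \eqref{eq:second} and $\sqrt R\ge1024H/p$, this yields
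\[
\E_0X_{h,v}^2\le\E\big(2\sqrt R/p\big)^{|\mathcal J|}\le\Big(1+\frac2{p\sqrt R}\Big)^H\le e^{1/512}\le1+\frac1{256}.
\]
By Cauchy--Schwarz, $\E_0[X_{h,v}\one_{E_{h,v}}]\ge\PP_0(E_{h,v})-1/16$.

Let $O_h$ be the event that $\Gamma_t(x_t)<1$ for all $t<h$ and $\Gamma_h(x_h)<\epsilon/2$. The next-state laws with $f=\pm\epsilon$ are at distance $\epsilon$, so $O_h\subseteq E_{h,1}\cup E_{h,-1}$. Now \eqref{eq:average} gives
\begin{equation}\label{eq:narrow}
\eta\ge\frac p4\sum_{h\in\cH}\big(\PP_0(O_h)-1/8\big).
\end{equation}
Averaging over action sequences shows that \eqref{eq:narrow} also holds when the test policy is $\pi_b$.

\medskip\noindent\textbf{Conclusion.} Condition on the output of the procedure. By Markov's inequality, $O_h$ fails with probability at most $W+4\E_{\pi_b}\Gamma_h^2(x_h)/\epsilon^2$. The average of this over $\cH$ is at most $W+8W/(H\epsilon^2)$. It is below $1/4$ whenever $W<w_0:=\min\{1/8,H\epsilon^2/64\}$.

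If $\PP_0(W<w_0)\ge1/2$, the average of $\PP_0(O_h)$ over $\cH$ is thus at least $3/8$. Then \eqref{eq:narrow} gives $\eta\ge pH/32=2\eta$, a contradiction. So $W\ge w_0$ with null probability at least $1/2$. Substituting $\epsilon$, $p$, $n_c\ge dA/8$ and $\log R\ge\frac12\log|\Phi|$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
The states are an initial state, the elements of $[R]$, and two outcomes $\pm1$. Define model $(j,v)\in[R]\times\{\pm1\}$ as follows. At step $1$, action $0$ leads to a uniform element of $[R]$, and action $1$ leads to $j$. At step $2$, the outcome is $v$ from state $j$ and is uniform from every other state. The null model has the first kernel of model $(1,1)$ and a uniform outcome everywhere. All these kernels are mixtures of two distributions, and together they use $2R+2$ maps $\phi$ and $R+1$ maps $\mu$. Let $\pi_b$ always play $0$.

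The data laws under $(j,v)$ and under the null are at distance at most $N/R\le1/16$. Under $(j,v)$, playing $1$ and then $0$ surely reaches $(j,0)$. So under the null, for each $v$, the estimate at $(j,0)$ is within $\Gamma_2(j,0)$ of the point mass at $v$ with probability at least $11/16$. With probability at least $3/8$ this holds for both $v$, which forces $\Gamma_2(j,0)\ge1/2$. Averaging over $j$ gives $\E_0W\ge3/32$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:online} and~\ref{thm:offline}}
Condition on source data in $\mathcal E$, so that $\psi_h$, $\sigma_h$ and $\Delta_h$ are fixed functions. Assumption~\ref{ass:target} holds automatically in the online setting. Let $Z^\tau$ be the value of $Z$ in episode $\tau$. By Theorem~\ref{thm:main}(a), its mean given the past is at most $B$. Also $\omega_h^\tau\Delta_h^2(x_h^\tau)\le Z^\tau/\gamma$. Markov's inequality shows that, with probability at least $1-\delta$,
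\begin{equation}\label{eq:budget}
\sum_{\tau\le n}Z^\tau\le\gamma,\qquad\text{and hence}\qquad\sum_{\tau\le n}\omega_h^\tau\Delta_h^2(x_h^\tau)\le1\ \text{ for all }h.
\end{equation}
We use two facts about $\Lambda_h$ repeatedly:
\begin{equation}\label{eq:algebra}
\|v\|_{\Lambda_h^{-1}}\le\kappa\|v\|_2,\qquad
\Big\|\sum_\tau\omega_h^\tau c_\tau\psi_h^\tau\Big\|_{\Lambda_h^{-1}}^2\le\sum_\tau\omega_h^\tau c_\tau^2.
\end{equation}
The second holds because $X(\kappa^{-2}I+X^\top X)^{-1}X^\top\preceq I$ for every matrix $X$.

\subsection{Regression in the Learnt Features}
\begin{lemma}\label{lem:features}
For every $h$:
\begin{enumerate}
\item[(a)] $\|\psi_h(x)\|_2\le1$ for all $x$;
\item[(b)] for each $V:\cS\to[0,H]$ there is $\theta'$ with $\widetilde P_hV=\psi_h^\top\theta'$ and $\|\theta'\|_2\le\kappa dH$;
\item[(c)] there is a matrix $T_h$ with $\|T_h\|\le2\sqrt d$ and $\|\psi_h(x)-T_h\phi_h^*(x)\|_2\le2\Delta_h(x)/\kappa$ for all $x$.
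\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $|\widehat f_g|\le1$. For (b), note that $\widetilde P_hV=\kappa H\widehat f_g$ with $g_i=\alpha_{i,h}V/(\alpha_{\max}H)$. So each coordinate of $\theta'$ can be taken to have magnitude at most $\kappa H\sqrt d$.

For (c), let row $j$ of $T_h$ be $(K\sqrt d)^{-1}\sum_i\sum_{s'}g_i^j(s')\mu_{i,h}^*(s')^\top$. Splitting $g_i^j$ into positive and negative parts shows that each row has norm at most $2$. Each coordinate of $\psi_h(x)-T_h\phi_h^*(x)$ has magnitude at most $(K\sqrt d)^{-1}\sum_i\|\widehat P_{i,h}(\cdot|x)-P_{i,h}(\cdot|x)\|_1$. Now apply \eqref{eq:tv}.
\end{proof}

\begin{lemma}\label{lem:regression}
With probability at least $1-2\delta$, \eqref{eq:budget} holds and every call of Algorithm~\ref{alg:vi} satisfies
\[
|\psi_h(x)^\top\theta_h-P_hV_{h+1}(x)|\le b_h(x)+2H\Delta_h(x)\qquad\text{for all }h,x.
\]
\end{lemma}
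\begin{proof}
Take $\theta'$ from Lemma~\ref{lem:features}(b) for $V=V_{h+1}$. Then
\[
\Lambda_h(\theta_h-\theta')=-\kappa^{-2}\theta'+\sum_\tau\omega_h^\tau\psi_h^\tau\,(P_hV-\widetilde P_hV)(x_h^\tau)
+\underbrace{\sum_\tau\omega_h^\tau\psi_h^\tau\big(V(s_{h+1}^\tau)-P_hV(x_h^\tau)\big)}_{\Xi(V)}.
\]
By \eqref{eq:tv}, $|P_hV-\widetilde P_hV|\le2H\Delta_h$. By \eqref{eq:budget} and \eqref{eq:algebra}, the first two terms have $\Lambda_h^{-1}$-norms at most $dH$ and $2H$.

For $\Xi$ we use the covering argument of \citet{jin2020}. The weight $\omega_h^\tau\le1$ is determined before $s_{h+1}^\tau$ is drawn. For fixed $V:\cS\to[0,H]$, the sum $\Xi(V)$ therefore has predictable vectors $\sqrt{\omega_h^\tau}\psi_h^\tau$ multiplied by conditionally centred noise bounded by $H$. For such sums, Theorem~1 of \citet{abbasi2011} states that with probability at least $1-\delta'$, for all prefixes of the data,
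\[
\|\Xi(V)\|^2_{\Lambda_h^{-1}}\le H^2\log\det(\kappa^2\Lambda_h)+2H^2\log(1/\delta').
\]
Moreover $\log\det(\kappa^2\Lambda_h)\le d\log(1+n\kappa^2)\le2dL$.

We have $V_{H+1}=0$. For $h<H$, every $V_{h+1}$ computed by the algorithm has the form
\[
\max_a\ \mathrm{clip}\Big(r_{h+1}-\lambda\sigma_{h+1}^2+\psi_{h+1}^\top\theta+\xi\sqrt{\psi_{h+1}^\top G\psi_{h+1}}\Big),
\]
with $\|\theta\|_2\le\kappa^2nH$, $G\succeq0$ and $\|G\|_F\le\sqrt d\,\kappa^2\beta^2$. Two such functions differ by at most $\|\theta-\bar\theta\|_2+\|G-\bar G\|_F^{1/2}$. So the class has a $1/n$-net in supremum norm of log-cardinality $O(d^2(L+\log\beta))$. By \eqref{eq:algebra}, passing to the net changes $\|\Xi\|_{\Lambda_h^{-1}}$ by at most $2$.

A union bound over the net and over $h$ gives $\|\Xi(V_{h+1})\|_{\Lambda_h^{-1}}=O(dH\sqrt{L+\log c_1})$ with probability at least $1-\delta$. For $c_1$ large enough, $\|\theta_h-\theta'\|_{\Lambda_h}\le\beta$. Cauchy--Schwarz and $|P_hV-\widetilde P_hV|\le2H\Delta_h$ complete the proof.
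\end{proof}

From now on we work on the event of Lemma~\ref{lem:regression}.

\subsection{Value Decomposition}
Fix one call of Algorithm~\ref{alg:vi}, with greedy policy $\widehat\pi$. Along a trajectory of $\widehat\pi$, let $J$ be the largest $j\in\{0,\dots,H\}$ such that $Q_h(x_h)>0$ for all $h\le j$. Put
\[
Y=\sum_{h\le J}(Q_h-r_h-P_hV_{h+1})(x_h),\qquad S=\sum_{h\le J}\sigma_h^2(x_h).
\]
We always have $|Y|\le H^2$.

\begin{lemma}\label{lem:value}
For every policy $\pi$,
\begin{equation}\label{eq:value}
V^\pi-V^{\widehat\pi}\le\E_\pi\sum_h\big[(1-\xi)b_h+2H\Delta_h+\lambda\sigma_h^2\big](x_h)+\E_{\widehat\pi}Y.
\end{equation}
Along trajectories of $\widehat\pi$,
\begin{equation}\label{eq:Y}
Y\le(1+\xi)\sum_{h\le J}b_h(x_h)-\frac{\lambda S}2+\frac{2H^4Z}\lambda.
\end{equation}
\end{lemma}
\begin{proof}
Since $r_h+P_hV_{h+1}\le H-h+1$, Lemma~\ref{lem:regression} gives
\[
r_h+P_hV_{h+1}-Q_h\le(1-\xi)b_h+2H\Delta_h+\lambda\sigma_h^2.
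\]
Telescoping along $\pi$ and using $V_h(s)\ge Q_h(s,a)$ bounds $V^\pi-\E V_1(s_1)$ by the first term of \eqref{eq:value}.

The event $\{J\ge h\}$ is determined by $x_1,\dots,x_h$. Along $\widehat\pi$ we have
\[
\one\{J\ge h-1\}V_h(s_h)=\one\{J\ge h\}Q_h(x_h).
\]
Telescoping gives $\E_{\widehat\pi}Y=\E V_1(s_1)-\E_{\widehat\pi}\sum_{h\le J}r_h(x_h)\ge\E V_1(s_1)-V^{\widehat\pi}$. This proves \eqref{eq:value}.

For $h\le J$, clipping has not increased $Q_h(x_h)$, and $\Delta_h(x_h)\le\sqrt Z\,\bar\sigma_h\le\sqrt{ZS}$. By Lemma~\ref{lem:regression},
\[
Y\le(1+\xi)\sum_{h\le J}b_h(x_h)+2H^2\sqrt{ZS}-\lambda S.
\]
Finally, $2H^2\sqrt{ZS}\le\lambda S/2+2H^4Z/\lambda$.
\end{proof}

By Theorem~\ref{thm:main}(c) and Cauchy--Schwarz, for every $t>0$,
\begin{equation}\label{eq:comparator}
\E_\pi\sum_h\big[2t\Delta_h+\lambda\sigma_h^2\big](x_h)\le2t\kappa\sqrt{HC(\pi)\zeta}+\lambda C(\pi)\zeta\le2\lambda C(\pi)\zeta+\frac{t^2\kappa^2H}\lambda.
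\end{equation}

\subsection{The Online Bound}
\begin{proof}[Proof of Theorem~\ref{thm:online}]
A superscript $k$ refers to the call made before episode $k$, and to that episode. Apply \eqref{eq:value} with $\xi=1$, then \eqref{eq:comparator} with $t=H$, and then the Azuma--Hoeffding inequality to the variables $Y^k$. Outside a further event of probability $\delta$,
\[
\sum_k(V^\pi-V^{\pi_k})\le n\Big(2\lambda C(\pi)\zeta+\frac{\kappa^2H^3}\lambda\Big)+H^2\sqrt{2nL}+\sum_kY^k.
\]

Let $u_h^k=\omega_h^k\|\psi_h^k\|^2_{(\Lambda_h^k)^{-1}}$. Then $\det\Lambda_h^{k+1}=(1+u_h^k)\det\Lambda_h^k$, so
\[
\sum_k\min\{1,u_h^k\}\le2\sum_k\log(1+u_h^k)\le4dL.
\]
At most $4dHL$ episodes have $u_h^k>1$ for some $h$. They contribute at most $4dH^3L$ to $\sum_kY^k$.

Consider any other episode. For $h\le J^k$ we have $(\omega_h^k)^{-1/2}\le1+\sqrt{\gamma S^k}$. Hence
\[
2\sum_{h\le J^k}b_h^k(x_h^k)\le2\beta\big(1+\sqrt{\gamma S^k}\big)\sum_h\sqrt{u_h^k}
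\le2\beta\sum_h\sqrt{u_h^k}+\frac{\lambda S^k}2+\frac{2\beta^2\gamma H}\lambda\sum_hu_h^k.
\]
The middle term cancels the negative term in \eqref{eq:Y}. Summing over these episodes and using \eqref{eq:budget}, we obtain
\[
\sum_kY^k\le4dH^3L+4\beta H\sqrt{ndL}+\frac\gamma\lambda\big(8\beta^2dH^2L+2H^4\big).
\]
Since $\gamma=nB/\delta$, $\beta\ge H$ and $L\ge1$, all terms containing $1/\lambda$ sum to at most $nB_1/\lambda$.
\end{proof}

\subsection{The Offline Bound}
\begin{lemma}\label{lem:compare}
For all $h$ and $x$, $\ \|\psi_h(x)\|_{\Lambda_h^{-1}}\le4\|\phi_h^*(x)\|_{\Sigma_h^{-1}}+2\Delta_h(x)$.
\end{lemma}
\begin{proof}
Drop the index $h$. Put $\varrho=1/(4d\kappa^2)$, $v=\Sigma^{-1}\phi^*(x)$, $c_\tau=\phi^*(x^\tau)^\top v$ and $q=\|\phi^*(x)\|_{\Sigma^{-1}}$. Then
\[
\phi^*(x)=\varrho v+\sum_\tau\omega^\tau c_\tau\phi^*(x^\tau),\qquad\varrho\|v\|_2^2+\sum_\tau\omega^\tau c_\tau^2=q^2.
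\]
Let $e=\psi-T\phi^*$, with $T$ from Lemma~\ref{lem:features}(c). Applying $T$ to the first identity gives
\[
\psi(x)=e(x)+\varrho Tv+\sum_\tau\omega^\tau c_\tau\psi^\tau-\sum_\tau\omega^\tau c_\tau e(x^\tau).
\]
By \eqref{eq:algebra}, the first three terms have $\Lambda^{-1}$-norms at most $2\Delta(x)$, $q$ and $q$. The last has norm at most $2\sum_\tau\omega^\tau|c_\tau|\Delta(x^\tau)$, which is at most $2q$ by Cauchy--Schwarz and \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
With $\xi=-1$, inequality \eqref{eq:Y} and Theorem~\ref{thm:main}(a) give $\E_{\widehat\pi}Y\le2H^4B/\lambda$. By Lemma~\ref{lem:compare} and $\beta\ge H$,
\[
2b_h+2H\Delta_h\le8\beta\|\phi_h^*\|_{\Sigma_h^{-1}}+6\beta\Delta_h.
\]
Substitute these bounds in \eqref{eq:value}, and apply \eqref{eq:comparator} with $t=3\beta$. The result follows from $9\beta^2\kappa^2H+2H^4B\le B_1$.
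\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
By Markov's inequality and Theorem~\ref{thm:main}(c), $\PP_{\pi_0}(\omega_h<1)\le\gamma C(\pi_0)\zeta\le c_0/(2d)$. Hence $\E_{\pi_0}[\omega_h\phi_h^*\phi_h^{*\top}]\succeq c_0I/(2d)$.

The matrix Chernoff bound \citep{tropp2012} applies to a sum of independent positive semidefinite $d\times d$ matrices of norm at most $1$ whose mean is at least $\mu I$. It states that the sum is at least $\mu I/2$, except with probability $de^{-\mu/8}$. Take $\mu=c_0n_0/(2d)\ge8L$. With probability at least $1-\delta$, $\Sigma_h\succeq c_0n_0I/(4d)$ for all $h$. Now apply Theorem~\ref{thm:offline}.
\end{proof}

\section{Proof of Theorem~\ref{thm:restart}}
\textbf{Construction.} The states are the vectors $u\in\{0,1\}^R$ and two outcomes $y\in\{0,1\}$. Under $d_1$, the coordinates of $u$ are independent Bernoulli variables with mean $p=1/(16N)$. The only reward is $r_2(y,a)=y$. For $j\in[R]$ and $v\in\{0,1\}$, define
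\[
\phi^j(u,a)=e_{a\oplus u(j)},\qquad\phi^j(y,a)=e_a,\qquad\mu^v(y)=e_{y\oplus v},\qquad\mu^v(u)=0.
\]
Instance $(j,v)$ has features $\phi^j$. At step $1$, source $i\in\{0,1\}$ uses $\mu^i$ and the target uses $\mu^v$. The target outcome is thus $y=a\oplus u(j)\oplus v$, and the optimal value is $1$. At step $2$ all tasks use $\mu^0$, so that step reveals nothing about $(j,v)$.

The sources start from $d_1$ and use uniform actions. The population density ratios are at most $2$ at step $1$ and at most $4$ at step $2$, which gives (a). Each target episode draws $u\sim d_1$ and, with probability $1/2$, redraws $u(j)$ with mean $1-p$. It then uses uniform actions. This gives (b) and (c), and it makes $u(j)$ uniform in the target data.

\medskip\noindent\textbf{Indistinguishability.} Let $\mathbb Q$ be the following reference law for the data. Source $i$ has outcome $a\oplus i$. Each target episode has $u\sim d_1$ and an independent uniform outcome.

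Under any instance, the law of the source data is within $2Np=1/8$ of its reference. One target episode has likelihood ratio
\[
\frac{\one\{u(j)=y\oplus a\oplus v\}}{p^{u(j)}(1-p)^{1-u(j)}}.
\]
Its second moment under $\mathbb Q$ is $\frac12(\frac1p+\frac1{1-p})\le1/p$. Given $(a,y)$, the ratios for distinct $j$ are independent with mean $1$. For uniform $j$, the mixture law of the $n$ target episodes therefore has $\chi^2$-divergence at most $p^{-n}/R\le1/16$ from its reference, and so is within $1/8$ of it in total variation. Thus, for each $v$, the mixture law of all the data is within $1/4$ of $\mathbb Q$.

\medskip\noindent\textbf{Conclusion.} Let $g\in[0,1]$ be the probability that the returned policy plays $a_1=1$ when $u\sim d_1$. Its value is at most $g+p$ if $v=0$, and at most $1-g+p$ if $v=1$. Averaged over $j$, the two expected values sum to at most $1+2p+2\cdot\frac14\le\frac{13}8$. Some instance therefore has expected value at most $13/16$, which proves (d).\qed

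\end{document}
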